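# Recognition of fractional and multifractional Brownian motion by Increment Ratio Statistics: a converse to freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a process resembles a fractional Brownian motion at small scales, its mean Increment Ratio Statistic has the fractional Brownian limit, whichever filter is used. We prove the converse, with no assumption on the process: if the limit is right for every filter, then the increments seen from a random sampling time converge in law, up to a random factor, to fractional Gaussian noise. The same holds with a random Hurst index ranging over a compact subset of $(0,1)$, which is the multifractional case. Moreover, the mean increment ratios of all filters, or their mean zero-crossing rates, determine up to scale every ergodic stationary sequence that has a moment of some positive order and is not a pure tone. The proofs rely on random filters.

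## Introduction

This paper asks how much of a path can be read from its Increment Ratio Statistics (IRS) when the filter is allowed to vary.

The IRS was introduced by Surgailis, Teyssière and Vaičiulis [14] and developed as a measure of roughness by Bardet and Surgailis [1]. It averages a bounded, scale-free function of two successive filtered increments. For fractional Brownian motion (fBm) with Hurst index $H$ and a filter $a$, its limit is an explicit number $\Lambda_a(H)$. Bertrand, Fhima and Guillin [5] localize it to estimate the Hurst function of multifractional Brownian motion (mBm). Their method is to *freeze* the Hurst index, so that the mBm can be replaced by an fBm on a short window. Estimation of the Hurst function is developed further in [2, 13, 10].

These works start from a local model and deduce the behaviour of a statistic. The most general statement of this kind for the IRS that we know is [1, Proposition 2.2], which computes its limit from the tangent processes. In [5] the filter is a free parameter, and every usable filter should return the same Hurst index. This suggests the reverse question. *If all filters return the same index $H$ for some path, can that path be frozen to an fBm?*

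The closest earlier results concern zero crossings. In the theory of higher order crossings of Kedem and Slud [9, 8], the crossing rates of successive differences determine the normalized spectrum of a sequence that is assumed to be Gaussian. The cosine formula behind this extends to elliptical laws [8] and fails for other processes [3]. We have not found a result that deduces Gaussianity, or any other law, from crossing rates or increment ratios.

We answer the question positively. The observed process is arbitrary and may be a single deterministic function. The limit model may be fractional Gaussian noise or any other ergodic stationary sequence that has a moment of positive order and is not a pure tone (Theorems 1 and 2). It may also be a compactly supported mixture of fractional Gaussian noises (Theorem 3). We show in addition that $\Lambda_a$ is strictly increasing for every filter, so that every filter does define an estimator.

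Section 1 fixes the definitions, and Section 2 gives a meaning to freezing for an arbitrary process. The theorems are in Section 3, examples and counterexamples in Section 4, and the proofs in Section 5.

## 1. Background on fBm and the Increment Ratio Statistic

### 1.1 Fractional Gaussian noise and pure tones

For $H\in(0,1)$, the fBm $B_H$ is the centered Gaussian process with $B_H(0)=0$ and $E(B_H(t)-B_H(s))^2=|t-s|^{2H}$. Its increments $Z^H_k=B_H(k+1)-B_H(k)$ form the fractional Gaussian noise, which is stationary and ergodic.

A stationary sequence $Z=(Z_k)_{k\in\mathbb Z}$ is a *pure tone* if almost surely $Z_k=A\cos(\lambda k+\phi)$ for all $k$, where $\lambda$ is deterministic and $A,\phi$ may be random. Constant sequences are pure tones.

### 1.2 Generalized increments and the statistic

A *filter* is a nonzero real vector $a=(a_0,\dots,a_L)$, of any length, with $\sum_l a_l=0$. Let $X=(X(t),\,t\in[0,1])$ be a real process, and put
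$$t_k=k/n,\qquad \Delta_aX(t_k)=\sum_l a_lX(t_{k+l}).$$

Let the *windows* $I_n\subset\{0,\dots,n-1\}$ be intervals of integers with $|I_n|\to\infty$. Define
$$\mathrm{IRS}_{a,n}(X)=\frac1{|I_n|}\sum_{k\in I_n}\psi\big(\Delta_aX(t_k),\Delta_aX(t_{k+1})\big),\qquad \psi(x,y)=\frac{|x+y|}{|x|+|y|},$$
with $\psi(0,0)=1$. We set $X(t)=X(1)$ for $t>1$, which affects at most $L+1$ terms. The full window gives the statistic of [1]. The window $\{k:|t_k-t^*|\le n^{-\gamma}\}$, with $0<\gamma<1$, gives the localized statistic of [5].

Replacing $\psi$ by $\chi(x,y)=\mathbf 1\{xy\ge0\}$ gives one minus the zero-crossing rate. Throughout, $\varphi$ denotes either $\psi$ or $\chi$. Both functions are invariant under multiplication by nonzero scalars, continuous off the axes, and equal to $1$ on the axes. In the coordinates $u=x+y$, $v=x-y$ they become
$$\tilde\psi(u,v)=\min(1,|u|/|v|),\qquad \tilde\chi(u,v)=\mathbf 1\{|u|\ge|v|\}.\tag{1}$$

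### 1.3 The IRS of fBm

Let $\Lambda^\varphi(r)$ be the mean of $\varphi$ at a pair of standard Gaussian variables with correlation $r$. For such a pair, $u/v$ is a Cauchy variable with scale $\sqrt{(1+r)/(1-r)}$. By (1), $\Lambda^\varphi$ is a continuous increasing bijection from $[-1,1]$ onto $[0,1]$.

The mean IRS of $B_H$ converges to
$$\Lambda_a(H)=\Lambda^\psi(\rho_a(H)),\qquad \rho_a(H)=\frac{\sum_{l,l'}a_la_{l'}|1+l-l'|^{2H}}{\sum_{l,l'}a_la_{l'}|l-l'|^{2H}}.$$

## 2. Going from a path to a stationary sequence, and back

### The increments seen from a random time

For a real sequence $x=(x_k)_{k\ge0}$ and a polynomial $b(z)=\sum_k b_kz^k$, write
$$x[b]=\sum_kb_kx_k,\qquad m_b(x)=\big(x[b],\,x[zb]\big),\qquad (Ux)_k=x_{k+1}.$$
Filters correspond bijectively to nonzero real polynomials through $\sum_l a_lz^l=(z-1)b(z)$. This correspondence preserves integer coefficients.

Let $K_n$ be uniform on $I_n$ and independent of $X$, and put
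$$X^n_k=X(t_{K_n+k+1})-X(t_{K_n+k}),\qquad k\ge0.\tag{2}$$
Then $E\,\mathrm{IRS}_{a,n}(X)=E\psi(m_b(X^n))$.

We call random sequences $X^n$ *asymptotically stationary* if the total variation distance between the laws of $X^n$ and $UX^n$ tends to $0$. The sequences (2) always have this property, because the distance is at most $1/|I_n|$.

### Freezing

The statistics see neither scale nor sign, which dictates the following definition.

**Definition.** Random sequences $X^n$ *freeze to* a stationary sequence $Z$ if there are random variables $\sigma_n>0$ such that
$$\varepsilon X^n/\sigma_n\longrightarrow\varepsilon\,(Z_k)_{k\ge0}$$
in finite-dimensional distributions, where $\varepsilon$ is an independent symmetric sign. A process $X$ *freezes to $Z$ on the windows $I_n$* if the sequences (2) do.

If $X^n$ freezes to $Z$ and $P(Z[b]=0)=0$, the continuous mapping theorem gives
$$E\varphi(m_b(X^n))\longrightarrow E\varphi(m_b(Z)).\tag{3}$$

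For example, take an mBm whose Hurst function is Hölder continuous of order greater than $\max H$. Its increments at time $t$, multiplied by $n^{H(t)}$, are asymptotically a multiple of $Z^{H(t)}$; see [4] and [2, Proposition 1]. Hence it freezes to $Z^{H(t^*)}$ on the localized windows around $t^*\in(0,1)$.

### The way back

Each filter supplies only one number in (3), and the two arguments of $\varphi$ are tied together by the shift. To get more information we add to $b$ a long random filter tuned to two frequencies. On the model $Z$ this adds to $m_b(Z)$ an independent noise with two adjustable sizes, and we can then deconvolve. The main point is to show that the random filter acts in the same way on $X^n$, about which nothing is known.

## 3. Main results

**Theorem 1 (Ergodic models).** *Let $Z$ be a real stationary ergodic sequence that is not a pure tone, with $E|Z_0|^\alpha<\infty$ for some $\alpha>0$. Let $\varphi=\psi$ or $\varphi=\chi$.*

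*i) Let $X^n$ be random sequences satisfying (3) for every real polynomial $b$. Assume either that they are asymptotically stationary, or that $Z$ is integrable and centered. Then $X^n$ freezes to $Z$.*

*ii) Let $Z'$ be a stationary sequence with $E\varphi(m_b(Z'))=E\varphi(m_b(Z))$ for every real polynomial $b$. Then $Z'$ has the law of $\Theta Z$, where $\Theta$ is a nonzero random variable independent of $Z$. If $Z'$ is ergodic, $\Theta$ can be taken constant.*

**Theorem 2 (Fractional Brownian motion).**

*i) For every filter $a$ we have $\rho_a'>0$ on $(0,1)$. Hence $\Lambda_a$ is strictly increasing.*

*ii) For any process $X$, any windows $I_n$ and any $H\in(0,1)$, the following are equivalent.*

- *(a) $E\,\mathrm{IRS}_{a,n}(X)\to\Lambda_a(H)$ for every filter with integer coefficients.*
- *(b) The same convergence holds for every filter.*
- *(c) $X$ freezes to $Z^H$ on the windows $I_n$.*

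**Remarks.**

1. No moment, mixing or regularity condition is imposed on $X^n$, $Z'$ or $X$.
2. By Theorem 2 i), $\widehat H_{a,n}=\Lambda_a^{-1}(\mathrm{IRS}_{a,n})$ is defined for every filter; set it to $0$ or $1$ below or above the range of $\Lambda_a$. For a deterministic function, (a) says that all these estimates with integer filters converge to $H$. There are countably many such filters, so the theorem also applies path by path whenever each of these estimators is strongly consistent.
3. For binomial filters, monotonicity is reported from numerical computations in [1, Remark 2.2]. The first remark after Theorem 1 of [5] restricts attention to those filters on the ground that monotonicity can fail for others. Theorem 2 i) shows that it never fails.
4. Freezing is a statement about a random time in the window. We do not claim a tangent process at each individual time, nor a rate of convergence.

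On the full window, the IRS of a regular mBm converges to $\int_0^1\Lambda_a(H(t))\,dt$; see [1]. The corresponding model is a mixture, so it is not ergodic. The converse still holds. Below, $x/x_0$ denotes the sequence $(x_k/x_0)_{k\ge0}$, taken to be zero if $x_0=0$.

**Theorem 3 (Multifractional Brownian motion).** *Let $\nu$ be a probability measure with compact support in $(0,1)$. For any process $X$ and any windows $I_n$, the following are equivalent.*

- *(a) $E\,\mathrm{IRS}_{a,n}(X)\to\int\Lambda_a(H)\,\nu(dH)$ for every filter with integer coefficients.*
- *(b) $X^n/X^n_0$ converges in finite-dimensional distributions to $Z^H/Z^H_0$, where $H$ is first drawn from $\nu$.*

*Moreover, the limits in (a) determine $\nu$ among such measures.*

Thus the unlocalized statistics identify the occupation measure of the Hurst function, and they also certify that the path is locally fractional Brownian.

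## 4. Examples

### Self-similar processes

Let $Y$ be a nonzero self-similar process of index $H>0$, $H\ne1$, with stationary ergodic increments and a moment of positive order. If its increments were a pure tone, then $Y(k)$ would be almost surely bounded ($\lambda\notin2\pi\mathbb Z$) or equal to $kY(1)$. Both contradict self-similarity. So Theorem 1 covers Hermite processes and linear fractional stable motions. It also covers nonconstant i.i.d. sequences with a moment of positive order.

The Rosenblatt process has the covariance of an fBm, so its mean quadratic variations agree with those of that fBm for every filter. In contrast, for every $H'\in(0,1)$ some filter gives it an IRS limit different from $\Lambda_a(H')$.

A symmetric i.i.d. sequence without atoms has zero-crossing rate $1/2$ whatever its law; compare [1, Remark 1.1]. If it has a moment of positive order, the rates of all its filtered versions recover that law up to scale.

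### A converse to the cosine formula

Let $Z'$ be a centered stationary sequence with finite nonzero variance and a spectral measure without atoms. Then
$$P\big(Z'[b]\,Z'[zb]<0\big)=\frac1\pi\arccos\operatorname{corr}\big(Z'[b],Z'[zb]\big)\quad\text{for all }b\ne0$$
holds if and only if $Z'$ has the law of a stationary Gaussian sequence multiplied by an independent nonzero factor.

Sufficiency is classical [8]. For necessity, apply Theorem 1 ii) with $\varphi=\chi$ to the centered Gaussian sequence $Z$ with the same covariance. This sequence is ergodic because its spectral measure has no atoms.

### What cannot be removed

1. *Some pure tones must be excluded.* Take $Z\equiv1$ and $X^n_k=2^{K_n+k}$. Both sides of (3) equal $1$ for every $b$, but $X^n$ does not freeze to $Z$.

2. *Polynomials of bounded degree do not suffice in Theorem 1.* For $H\ne1/2$, a Gaussian autoregressive sequence can share any finite number of covariances with $Z^H$ without being a multiple of it.

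3. *Binomial filters do not suffice in Theorem 1.* They are symmetric or antisymmetric, so they give the same values to a sequence and to its time reversal. Take $Z_k=\xi_k+2\xi_{k+1}$, where the $\xi_k$ are independent symmetric signs. The pair $(Z_0,Z_1)$ can equal $(1,3)$ but not $\pm(3,1)$, so the reversal is not distributed as a multiple of $Z$.

## 5. Proofs of the main results

Two classical devices appear below. One is dithering, that is, adding known noise before a nonlinearity. The other is the use of stable random coefficients to measure $\ell^\alpha$ norms, as in [6]. We also use the following result of Wiener [12, Theorem 9.3].

**(W)** *If $k\in L^\infty(\mathbb R^2)$ and $\mu$ is a finite signed measure with $k*\mu=0$ almost everywhere, then $\hat\mu$ vanishes on the support of the distribution $\hat k$.*

The reference treats $\mu\in L^1$. Convolution with a Gaussian density gives the form above.

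### 5.1 Two lemmas

Decreasing $\alpha$ if necessary, we assume $\alpha\le1$. Then $\|W\|=E|W|^\alpha$ is subadditive.

**Lemma 1.** *Let $Z$ be as in Theorem 1. There are points $\zeta_1,\zeta_2$ on the unit circle with $\Re\zeta_1>\Re\zeta_2$, and complex polynomials $c_{j,N}$, such that for $j=1,2$*
$$\|Z[c_{j,N}]\|=1,\qquad \|Z[(z-\zeta_j)c_{j,N}]\|\longrightarrow0\quad(N\to\infty).$$

*Proof.* Let $S$ be the set of points $\zeta$ of the circle for which such polynomials exist. By Borel–Cantelli, $|Z_k|\le|k|^{1/\alpha}$ for all large $|k|$. For a smooth function $c$ on the circle, with Fourier coefficients $c_k$, put $Z[c]=\sum_{k\in\mathbb Z}c_kZ_k$. Almost surely $c\mapsto Z[c]$ is a distribution, and
$$\|Z[c]\|\le\|Z_0\|\sum_k|c_k|^\alpha.$$

Let $\zeta\notin S$. There is a constant $K$ such that $\|Z[c]\|\le K\|Z[(z-\zeta)c]\|$ for all polynomials $c$. By stationarity and truncation this extends to all smooth $c$.

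Choose $\delta\in(0,1)$ with $K\delta^\alpha<1$, and an integer $p>1/\alpha$. Let $c$ be supported in the arc $|z-\zeta|<\delta$. The derivatives of $(z-\zeta)^lc$ of order at most $p$ are $O(l^p\delta^l)$. Its Fourier coefficients are therefore $O(l^p\delta^l(1+|k|)^{-p})$, and
$$\|Z[c]\|\le K^l\|Z[(z-\zeta)^lc]\|=O\big(l^{p\alpha}(K\delta^\alpha)^l\big)\longrightarrow0\quad(l\to\infty).$$
Thus $Z[c]=0$ almost surely. By separability, the distribution is almost surely supported in the closure of $S$.

Suppose that the lemma fails. Then $S\subset\{e^{i\lambda},e^{-i\lambda}\}$ for some $\lambda\in[0,\pi]$. Hence $Z_k=\Re(\Pi(k)e^{ik\lambda})$ for a random polynomial $\Pi$, which can be taken real if $\lambda\in\{0,\pi\}$. If $\Pi$ is not constant, then $|Z_k|+|Z_{k+1}|\to\infty$, an event of probability zero by stationarity. So $Z$ is a pure tone, a contradiction. ∎

From now on put
$$r_j=\Re\zeta_j,\qquad C_j=\begin{pmatrix}1&r_j\\ r_j&1\end{pmatrix},\qquad \Omega=\Lambda^\varphi(r_1)-\Lambda^\varphi(r_2)>0.$$
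Let $G(m,Q)$ be the mean of $\varphi$ under the Gaussian law $\mathcal N(m,Q)$ on $\mathbb R^2$, and write $G(Q)=G(0,Q)$. The function $G$ is continuous wherever both diagonal entries of $Q$ are positive.

The next lemma is the step that transfers information from $Z$ to $X^n$. If a perturbation is not negligible on some event, amplifying it makes the statistic insensitive to everything else on that event. The statistic then cannot sweep an interval of the full length $\Omega$.

**Lemma 2.** *Let $Q_1,Q_2,V$ be random $2\times2$ covariance matrices depending on $n$, with upper left entries $q_1,q_2,e$. Assume that*
$$\text{every entry of }Q_j-q_jC_j\text{ is at most }2\sqrt{q_je}+e\text{ in absolute value},\quad j=1,2.\tag{4}$$
*Assume also that, for all positive integers $s,t,\ell$,*
$$E\,G(sQ_1+tQ_2+\ell V)\longrightarrow\Phi(s/t),$$
*where $\Phi(s)-\Phi(1/s)\to\Omega$ as $s\to\infty$. Then $P(e\ge\eta(q_1+q_2))\to0$ for every $\eta>0$.*

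*Proof.* Let $d_1^2,d_2^2$ be the diagonal entries of $Q_1+Q_2+V$, with $d_1,d_2\ge0$. If $d_1d_2>0$, multiply each of the three matrices on both sides by $\operatorname{diag}(1/d_1,1/d_2)$. Call the results $\tilde Q_1,\tilde Q_2,\tilde V$, and put $\kappa=d_2/(d_1+d_2)$.

For $\kappa\in[0,1]$ define $G_\kappa$ like $G$, using the function $\psi((1-\kappa)x,\kappa y)$ if $\varphi=\psi$, and $\chi(x,y)$ if $\varphi=\chi$. Then
$$G(sQ_1+tQ_2+\ell V)=G_\kappa(s\tilde Q_1+t\tilde Q_2+\ell\tilde V).$$
If $d_1d_2=0$, the left side equals $1$. We keep the identity true by taking $\kappa=1/2$, $\tilde Q_j=0$, and all entries of $\tilde V$ equal to $1$.

The quadruple $(\kappa,\tilde Q_1,\tilde Q_2,\tilde V)$ lies in a compact set, and the sum of its three matrices has unit diagonal. The map $(\kappa,Q)\mapsto G_\kappa(Q)$ is continuous on $[0,1]\times\{Q\text{ with positive diagonal}\}$. Hence every subsequential limit in law, denoted by the same letters, satisfies
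$$E\,G_\kappa(s\tilde Q_1+t\tilde Q_2+\ell\tilde V)=\Phi(s/t).\tag{5}$$

*On the event $\{\tilde V\ne0\}$*, the integrand has a limit as $\ell\to\infty$ that does not depend on $(s,t)$. This limit is $G_\kappa(\tilde V)$ if both diagonal entries of $\tilde V$ are positive. If only one is positive, it is $1$ for $\psi$ and $1/2$ for $\chi$.

*On the event $\{\tilde V=0\}$*, the quadruple is almost surely a limit of quadruples built as above with $d_1d_2>0$. Along these, $e/d_1^2\to0$, so (4) gives $(Q_j-q_jC_j)/d_1^2\to0$. The lower right entry of $Q_1+Q_2$ is therefore equivalent to $d_1^2$. It is also equivalent to $d_2^2$, because $\tilde V\to0$. Thus in the limit $\kappa=1/2$ and each $\tilde Q_j$ is a nonnegative multiple of $C_j$. The integrand then lies in $[\Lambda^\varphi(r_2),\Lambda^\varphi(r_1)]$.

Subtract (5) at $(1,s)$ from (5) at $(s,1)$ and let $\ell\to\infty$. This gives
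$$\Phi(s)-\Phi(1/s)\le\Omega\,P(\tilde V=0).$$
Letting $s\to\infty$ yields $P(\tilde V=0)=1$. So $\tilde V\to0$ in probability along the whole sequence. Its upper left entry is $e/(q_1+q_2+e)$ when $d_1d_2>0$, and $1$ otherwise. The lemma follows. ∎

### 5.2 Proof of Theorem 1

**Step 1: the random filters.** Write $c_j=c_{j,N}$. For a sequence $x$ define $A_j(x),D_j(x)\ge0$ by
$$A_j(x)^\alpha=\frac1M\sum_{k=0}^{M-1}\big|x[z^kc_j]\big|^\alpha,\qquad D_j(x)^\alpha=\frac1M\sum_{k=0}^{M-1}\big|x[z^k(z-\zeta_j)c_j]\big|^\alpha.$$
By Lemma 1 and the ergodic theorem, we can choose $M=M(N)$ so that
$$A_j(Z)\to1,\qquad D_j(Z)\to0\qquad\text{in probability as }N\to\infty.\tag{6}$$

Let $T$ be a positive stable variable with $Ee^{-uT}=\exp(-u^{\alpha/2})$. Take the following variables, independent of each other and of the data:

- copies $T_{jk}$ of $T$;
- complex variables $g_{jk},g'_{jk}$ whose real and imaginary parts are independent $\mathcal N(0,1)$;
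- a real $\mathcal N(0,1)$ variable $g$.

Taking real parts coefficientwise, define the random real polynomials
$$w_j=M^{-1/\alpha}\sum_{k=0}^{M-1}\sqrt{T_{jk}}\;\Re\big(g_{jk}z^kc_j\big),\qquad j=1,2,$$
$$w_0=M^{-1/\alpha}\sum_{j=1}^2\sum_{k=0}^{M-1}\sqrt{T_{jk}}\;\Re\big(g'_{jk}z^k(z-\zeta_j)c_j\big).$$

Given $x$ and the $T_{jk}$, the vectors $m_{w_1}(x)$, $m_{w_2}(x)$, $m_{w_0}(x)$ are independent and centered Gaussian. Call their covariance matrices $Q_1,Q_2,V$. The upper left entries are $q_1$, $q_2$ and $e_1+e_2$, where
$$q_j=M^{-2/\alpha}\sum_kT_{jk}\big|x[z^kc_j]\big|^2,\qquad e_j=M^{-2/\alpha}\sum_kT_{jk}\big|x[z^k(z-\zeta_j)c_j]\big|^2.$$
The matrix $Q_j$ is the real part of the Gram matrix of two vectors $y,y'\in\mathbb C^M$ with $|y|^2=q_j$ and $|y'-\zeta_jy|^2=e_j$. By Cauchy–Schwarz, (4) holds for every $e\ge e_1+e_2$.

By stability,
$$q_j=A_j(x)^2\,T_j,\qquad e_j=D_j(x)^2\,T'_j.\tag{7}$$
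Here, given $x$, each of $T_j,T_j'$ has the law of $T$, and $T_1,T_2$ are independent. When a coefficient in (7) vanishes, we use a fresh copy of $T$. In particular, for random $x$ the pair $(T_1,T_2)$ is independent of $x$.

Consider the countable family of random polynomials
$$w=b+\sqrt s\,w_1+\sqrt t\,w_2+\sqrt\ell\,\big(w_0+\sqrt\delta\,g\,z^p\big).$$
Here $b$ has rational coefficients, $s,t>0$ and $\delta\ge0$ are rational, and $\ell,p\ge0$ are integers. Put $J_p(x)=m_{z^p}(x)m_{z^p}(x)^{\mathsf T}$. The conditional mean of $\varphi(m_w(x))$ given $x$ and the $T_{jk}$ is
$$G\big(m_b(x),\,sQ_1+tQ_2+\ell(V+\delta J_p(x))\big).$$

For fixed $N$, hypothesis (3) and dominated convergence give $E\varphi(m_w(X^n))\to E\varphi(m_w(Z))$. For $x=Z$ and $N\to\infty$, relations (4), (6), (7) and stationarity give $Q_j-T_jC_j\to0$ and $V\to0$ in probability. By a diagonal argument we can let $N=N(n)\to\infty$ so slowly that, for every member of the family,
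$$E\varphi(m_w(X^n))\longrightarrow E\,G\big(m_b(Z),\,sT_1C_1+tT_2C_2+\ell\delta J_p(Z)\big).\tag{8}$$
In what follows, $A_j,D_j,q_j,e_j,Q_j,V$ are evaluated at $x=X^n$ and $N=N(n)$.

**Step 2: normalization and tightness.** Take $b=0$ and $\delta=0$ in (8). The limit is $\Phi(s/t)$, where
$$\Phi(s)=E\,\Lambda^\varphi\Big(\frac{sT_1r_1+T_2r_2}{sT_1+T_2}\Big).$$
Since $\Phi(s)-\Phi(1/s)\to\Omega$, Lemma 2 applies. Put $\sigma(x)=(A_1(x)+A_2(x))/2$ and $\sigma_n=\sigma(X^n)$. As $q_1+q_2\le4\sigma_n^2(T_1+T_2)$, the lemma and (7) give
$$P(\sigma_n=0)\to0,\qquad e_j/\sigma_n^2\to0,\qquad D_j/\sigma_n\to0,\tag{9}$$
the last two in probability. We redefine $\sigma_n=1$ where it vanishes.

We claim that $X^n_p/\sigma_n$ is tight for each $p$. Otherwise there are a subsequence and numbers $L_n\to\infty$ along which
$$P\big((X^n_p)^2\ge L_n(q_1+q_2)\big)$$
stays away from $0$. For $b=0$, the right side of (8) tends to $\Phi(s/t)$ as $\delta\to0$. So we can choose rationals $\delta_n\to0$, with $\delta_nL_n\ge1$, slowly enough that the hypotheses of Lemma 2 hold with $V+\delta_nJ_p(X^n)$ in place of $V$. The upper left entry of this matrix is at least $\delta_n(X^n_p)^2$. Lemma 2 with $\eta=1$ gives a contradiction.

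Let $(Y,\theta_1,\theta_2)$ be any subsequential limit in law of $(X^n,A_1,A_2)/\sigma_n$. Then $\theta_1+\theta_2=2$. It suffices to prove that $\varepsilon Y$ has the law of $\varepsilon Z$.

By (4), (7) and (9), $Q_j/\sigma_n^2-(A_j/\sigma_n)^2T_jC_j\to0$ in probability. Take $\ell=0$ in (8) and use the scale invariance of $\varphi$. We obtain
$$E\,G\big(m_b(Y),\,s\theta_1^2T_1C_1+t\theta_2^2T_2C_2\big)=E\,G\big(m_b(Z),\,sT_1C_1+tT_2C_2\big),\tag{10}$$
where $T_1,T_2$ are independent copies of $T$, independent of the other variables. By continuity, (10) holds for all real polynomials $b$ and all $s,t>0$.

**Step 3: the two scales agree.** The function
$$\beta\longmapsto\frac1\Omega\Big[\Lambda^\varphi\Big(\frac{e^\beta r_1+r_2}{e^\beta+1}\Big)-\Lambda^\varphi(r_2)\Big]$$
is the distribution function of a real random variable $W_0$, which we take independent of the rest. Put $W=W_0-\log(T_1/T_2)$. With $b=0$ and $s/t=e^\beta$, identity (10) reads
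$$P\big(W-2\log(\theta_1/\theta_2)\le\beta\big)=P(W\le\beta),\qquad\beta\in\mathbb R.$$
Letting $\beta\to\pm\infty$ shows that $\log(\theta_1/\theta_2)$ is almost surely finite. The characteristic function of $W$ does not vanish near $0$, so that of $\log(\theta_1/\theta_2)$ equals $1$ near $0$. Therefore $\theta_1=\theta_2=1$ almost surely.

**Step 4: deconvolution.** Fix $b$ and set
$$F(s,t)=E\,G\big(m_b(Y),sC_1+tC_2\big)-E\,G\big(m_b(Z),sC_1+tC_2\big).$$
This function is bounded and continuous, and (10) says that $EF(sT_1,tT_2)=0$ for all $s,t>0$. In logarithmic coordinates this is a convolution equation. The function
$$ET^{i\tau}=\frac{\Gamma(1-2i\tau/\alpha)}{\Gamma(1-i\tau)}$$
has no real zero, so (W) gives $F=0$.

Now use the coordinates $(u,v)$ of (1). The law $\mathcal N(0,sC_1+tC_2)$ has independent components, with variances
$$2s(1+r_1)+2t(1+r_2)\qquad\text{and}\qquad2s(1-r_1)+2t(1-r_2).$$
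Since $r_1\ne r_2$, these pairs fill an open subset of $(0,\infty)^2$.

Let $\mu$ be the law of $(\varepsilon Y[(1+z)b],\,\varepsilon'Y[(1-z)b])$ minus the corresponding law for $Z$, where $\varepsilon,\varepsilon'$ are independent symmetric signs. The function $\tilde\varphi*\mu$ is bounded and even in each variable. The equation $F=0$ says that its integral against $\exp(-\beta_1u^2-\beta_2v^2)$ vanishes for $(\beta_1,\beta_2)$ in an open set. By analyticity and uniqueness of the Laplace transform in the variables $(u^2,v^2)$,
$$\tilde\varphi*\mu=0\quad\text{almost everywhere.}$$

We check that the Fourier transform of $\tilde\varphi$ has full support. Almost everywhere, $\chi=(1+\operatorname{sgn}x\operatorname{sgn}y)/2$. Off the axes its transform is a nonzero multiple of $1/(\xi\omega)$, and a linear change of coordinates preserves full support.

For $\psi$ we have $1-\tilde\psi=(1-|u|/|v|)_+$. For $\delta>0$ and $\xi\ne0$, the transform of $(1-\tilde\psi)e^{-\delta|v|}$ at $(\xi,\omega)$ is
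$$\frac4{\xi^2}\int_0^\infty\frac{(1-\cos\xi v)\cos\omega v}{v}\,e^{-\delta v}\,dv=\frac1{\xi^2}\log\frac{(\delta^2+(\omega+\xi)^2)(\delta^2+(\omega-\xi)^2)}{(\delta^2+\omega^2)^2}.$$
As $\delta\to0$, this converges to $2\xi^{-2}\log|1-\xi^2/\omega^2|$, locally uniformly on $\{\xi\omega(\xi^2-\omega^2)\ne0\}$. The limit is nonzero almost everywhere, so the support is again $\mathbb R^2$.

By (W), $\mu=0$. We integrate $\cos v$ and $2\cos(u/2)\cos(v/2)=\cos x+\cos y$ against $\mu$. Since $b$ was arbitrary and $Z$ is stationary, this gives
$$E\cos Y[b]=E\cos Z[b]\qquad\text{whenever }b(1)=0,\tag{11}$$
$$E\cos Y[b]+E\cos Y[zb]=2E\cos Z[b]\qquad\text{for all }b.\tag{12}$$

**Step 5: end of the proof of i).** It remains to extend (11) to all $b$, because its two sides are the characteristic functions of $\varepsilon Y$ and $\varepsilon Z$.

Suppose first that the $X^n$ are asymptotically stationary. As $\alpha\le1$, we have $|A_j(Ux)^\alpha-A_j(x)^\alpha|\le D_j(x)^\alpha$. By (9), $\sigma(UX^n)/\sigma_n\to1$ in probability. The laws of $X^n/\sigma(X^n)$ and $UX^n/\sigma(UX^n)$ are asymptotically equal in total variation. Hence $Y$ and $UY$ have the same law, and (12) gives the result.

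Suppose instead that $Z$ is integrable and centered. Put $b_l=b(1)(1+z+\dots+z^{l-1})/l$. The ergodic theorem gives $Z[b_l]\to0$. Applying (12) to $\tau b_l$ shows that $E\cos(\tau Y[b_l])\to1$ for every real $\tau$, so $Y[b_l]\to0$ in probability. Now apply (11) to $b-b_l$ and let $l\to\infty$.

**Step 6: proof of ii).** Apply i) with $X^n=Z'$, and let $(Z',Y)$ be a subsequential limit in law of $(Z',Z'/\sigma_n)$. The sequence $Y$ is almost surely nonzero, since $Z$ is. By the portmanteau theorem, $P(Z'=0)\le P(Y=0)=0$. The relations $Z'_kY_l=Z'_lY_k$ pass to the limit. Thus $Z'=\theta Y$ for a nonzero random variable $\theta$.

Since $\varepsilon Y$ has the law of $\varepsilon Z$, the empirical measure of the shifts of $Y$ converges weakly, almost surely, to the law of $Z$ or to that of $-Z$. The empirical measure of the shifts of $Z'$ therefore converges to the law of $cZ$, evaluated at a random value $c=\pm\theta$. Taking expectations and using the stationarity of $Z'$ proves the first assertion. If $Z'$ is ergodic, this limit is almost surely the law of $Z'$, which proves the second. ∎

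### 5.3 Proof of Theorem 2

**Proof of i).** The argument is an instance of the composition principle of total positivity [7]. For $\lambda\in(0,\pi)$ put
$$f_H(\lambda)=\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2H-1}.$$
By the harmonizable representation of fBm, $\rho_a(H)$ is the mean of $\cos\lambda$ under the probability density on $(0,\pi)$ proportional to $|\sum_la_le^{il\lambda}|^2f_H(\lambda)$. The first factor is $O(\lambda^2)$, so we may differentiate under the integral. Under this density,
$$\rho_a'(H)=\operatorname{cov}\big(\cos\lambda,\;\partial_H\log f_H(\lambda)\big).$$
It is therefore enough to show that $\partial_H\log f_H$ is strictly decreasing in $\lambda$.

Let $\vartheta(t,\lambda)=\sum_ke^{-t(\lambda+2\pi k)^2}$. Then
$$\Gamma(H+\tfrac12)\,f_H(\lambda)=\int_0^\infty t^{H-1/2}\,\vartheta(t,\lambda)\,dt.$$
With $q=e^{-1/(4t)}$, Poisson summation and Jacobi's triple product [11, §20.5] give
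$$\vartheta(t,\lambda)=\frac1{2\sqrt{\pi t}}\prod_{l\ge1}(1-q^{2l})\big(1+2q^{2l-1}\cos\lambda+q^{4l-2}\big).$$
Consequently
$$-\partial_\lambda\log\vartheta(t,\lambda)=\sum_{l\ge1}\frac{\sin\lambda}{\cosh\frac{2l-1}{4t}+\cos\lambda}.\tag{13}$$
This is strictly increasing in $t$, and it is $O(1+t)$ locally uniformly in $\lambda$.

Now $-\partial_\lambda\log f_H$ is the mean of (13) under the density in $t$ proportional to $t^{H-1/2}\vartheta(t,\lambda)$. Its derivative in $H$ is the covariance of (13) and $\log t$, which is positive. Hence $\partial_\lambda\partial_H\log f_H<0$. ∎

For the remaining proofs, let $\nu$ be a probability measure on $(0,1)$, and put
$$R_H(b)=E\psi(m_b(Z^H)),\qquad R(b)=\int R_H(b)\,\nu(dH),\qquad u_N=1+z+\dots+z^{N-1}.$$
The function $R$ is continuous on nonzero polynomials of bounded degree. Moreover,
$$R(u_N)\to1,\qquad R\big((1-z)^N\big)\to0.\tag{14}$$
For the first limit, $Z^H[u_N]=B_H(N)$ has order $N^H$, while $Z^H[zu_N]-Z^H[u_N]=Z^H_N-Z^H_0$ is tight. For the second, the normalized spectral density of the filtered noise concentrates at $\pi$, so its lag-one correlation tends to $-1$.

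**Lemma 3.** *Let $X^n$ be any random sequences with $E\psi(m_b(X^n))\to R(b)$ for every integer polynomial $b$. Then this holds for every real polynomial. Furthermore, for all $b\ne0$ and all $b'$,*
$$\lim_{C\to\infty}\limsup_n P\big(|m_{b'}(X^n)|\ge C|m_b(X^n)|\big)=0.$$

*Proof.* By homogeneity, the hypothesis holds for rational polynomials. Fix $b\ne0$, $b'$ and $\eta>0$. By (14), choose nonzero polynomials $d_+,d_-$ with $R(d_+)>1-\eta$ and $R(d_-)<\eta$. Let $L$ bound the degrees of these four polynomials. Below, $d$ ranges over the real polynomials of degree at most $L$.

Divide $(X^n_0,\dots,X^n_{L+1})$ by its norm, leaving the zero vector unchanged. Let $\xi$ be any subsequential limit in law of these vectors. It lies in the union of the unit sphere and the isolated point $0$. Put
$$p(d)=P(\xi\ne0,\ m_d(\xi)=0).$$
This function is upper semicontinuous, and by Fubini it vanishes for almost every $d$.

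For rational $d$, the map $\psi\circ m_d$ is continuous at $\xi$ outside the event defining $p(d)$. Hence $|R(d)-E\psi(m_d(\xi))|\le p(d)$. Approximating by rational polynomials, we get
$$R(d)=E\psi(m_d(\xi))\qquad\text{whenever }d\ne0\text{ and }p(d)=0.$$

For almost every $d$, this applies to $d$ and to all $b+d/k$ with $k\ge1$. Put $B=\{m_b(\xi)=0\}$ and let $k\to\infty$. We obtain
$$R(b)=E[\psi(m_b(\xi));B^c]+E[\psi(m_d(\xi));B].\tag{15}$$
So the last term takes the same value for almost every $d$. Taking $d$ near $d_+$ shows that this value is at least $P(B)-\eta$. Taking $d$ near $d_-$ shows that it is at most $\eta$. Therefore $P(B)\le2\eta$.

Along the subsequence, (15) now gives $\limsup|E\psi(m_b(X^n))-R(b)|\le2\eta$. Also, for any $C_n\to\infty$,
$$\limsup P\big(|m_{b'}(X^n)|\ge C_n|m_b(X^n)|\big)\le P(B)\le2\eta.$$
Since $\eta$ and the convergent subsequence were arbitrary, both claims follow. ∎

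**Proof of ii).** Lemma 3, with $\nu$ the point mass at $H$, gives (a)⇒(b). Theorem 1 gives (b)⇒(c). The continuous mapping theorem, as in (3), gives (c)⇒(a). ∎

### 5.4 Proof of Theorem 3

The continuous mapping theorem gives (b)⇒(a). Assume (a). We use a long increment to sort the sampling times by Hurst index, and then apply Theorem 1 to each class.

**Step 1: sorting.** Let $b\ne0$ be an integer polynomial and let $h\in(0,1)$. If $H<h$, then $N^{-h}m_{u_N}(Z^H)\to0$ in probability. If $H>h$, this vector tends to infinity in probability and its direction approaches $\pm(1,1)$. So, when $h$ is not an atom of $\nu$,
$$1-R(b+N^{-h}u_N)\longrightarrow\int_{(0,h)}(1-R_H(b))\,\nu(dH).$$

By Lemma 3, dominated convergence and a diagonal argument, we can choose $N=N(n)\to\infty$ so slowly that $E\psi(m_{u_N}(X^n))\to1$ and, for every nonzero integer polynomial $b$,
$$1-E\psi\big(m_{b+N^{-h}u_N}(X^n)\big)\longrightarrow\int_{(0,h)}(1-R_H(b))\,\nu(dH)\quad\text{in }L^1((0,1),dh).\tag{16}$$

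Define
$$H_n=\frac{\log\big(|m_{u_N}(X^n)|/|m_1(X^n)|\big)}{\log N}\in[-\infty,\infty),$$
with $H_n=0$ on the event $m_1(X^n)=0$, whose probability tends to $0$. Consider a subsequence along which $H_n$ and the countably many variables $\psi(m_b(X^n))$ converge jointly in law, to $H_\infty\in[-\infty,\infty]$ and $\Psi_b$.

By Lemma 3, $|m_b(X^n)|/|m_1(X^n)|$ and its inverse are tight. Fix $\eta>0$. On $\{H_n<h-\eta\}$, the vector $N^{-h}m_{u_N}(X^n)$ is negligible compared with $m_b(X^n)$. On $\{H_n>h+\eta\}$ it dominates, and its value of $\psi$ tends to $1$ in probability. So if $h$ is not an atom of $H_\infty$, the left side of (16) converges to $E[1-\Psi_b;\,H_\infty<h]$. Therefore
$$E[1-\Psi_b;\,H_\infty<h]=\int_{(0,h)}(1-R_H(b))\,\nu(dH)$$
for almost every $h$, and by left continuity for every $h\in(0,1]$.

Take $b=(1-z)^l$ and let $l\to\infty$. Since $E\Psi_b=R(b)\to0$ by (14), the variable $H_\infty$ has law $\nu$. These conclusions do not depend on the subsequence. Hence, for every interval $J$ whose endpoints are not atoms of $\nu$, and every integer polynomial $b$,
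$$P(H_n\in J)\to\nu(J),\qquad E[\psi(m_b(X^n));\,H_n\in J]\to\int_JR_H(b)\,\nu(dH).\tag{17}$$

**Step 2: freezing each class.** Let $F(x)$ be a bounded continuous function of finitely many coordinates of $x/x_0$. Put $\bar F(H)=EF(Z^H)$, which is continuous in $H$. Suppose that
$$\limsup_n\Big|EF(X^n)-\int\bar F\,d\nu\Big|>\eta>0.$$

For each $k$, cover the support of $\nu$ by finitely many disjoint intervals of length at most $1/k$ whose endpoints are not atoms. By (17), one of them, say $J_k$, has $\nu(J_k)>0$ and satisfies
$$\Big|E[F(X^n)\mid H_n\in J_k]-\frac1{\nu(J_k)}\int_{J_k}\bar F\,d\nu\Big|>\eta\tag{18}$$
for infinitely many $n$. By compactness we may assume, after passing to a subsequence of $k$, that $J_k$ converges to a point $h\in(0,1)$.

Enumerate the integer polynomials. By (17), choose $n_k$ satisfying (18) and so large that, for the first $k$ polynomials $b$,
$$\Big|E[\psi(m_b(X^{n_k}))\mid H_{n_k}\in J_k]-\frac1{\nu(J_k)}\int_{J_k}R_H(b)\,\nu(dH)\Big|\le\frac1k.$$

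Let $W^k$ have the conditional law of $X^{n_k}$ given $H_{n_k}\in J_k$. Then $E\psi(m_b(W^k))\to R_h(b)$ for every integer polynomial, and by Lemma 3 for every real polynomial. The sequence $Z^h$ is integrable and centered, so Theorem 1 i) applies without any stationarity of $W^k$. Thus $W^k$ freezes to $Z^h$.

The function $F$ is invariant under nonzero scalar multiplication and is almost surely continuous at $Z^h$. Hence $EF(W^k)\to\bar F(h)$, which contradicts (18). This proves (b).

Finally, the empirical lag-one correlation of $Z^H/Z^H_0$ converges almost surely to $2^{2H-1}-1$. The limit law in (b) therefore determines $\nu$, and so do the limits in (a). ∎

## References

Statements in [1], [2] and [5] are numbered as in the arXiv versions; for [5] we use the version of October 2010.

[1] Bardet, J.-M., and Surgailis, D. Measuring the roughness of random paths by increment ratios. *Bernoulli* 17 (2011), 749–780. arXiv:0802.0489.

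[2] Bardet, J.-M., and Surgailis, D. Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. *Stochastic Process. Appl.* 123 (2013), 1004–1045. arXiv:1010.2895.

[3] Barnett, J. T., and Kedem, B. Zero-crossing rates of functions of Gaussian processes. *IEEE Trans. Inform. Theory* 37 (1991), 1188–1194.

[4] Benassi, A., Jaffard, S., and Roux, D. Elliptic Gaussian random processes. *Rev. Mat. Iberoam.* 13 (1997), 19–90.

[5] Bertrand, P. R., Fhima, M., and Guillin, A. Local estimation of the Hurst index of multifractional Brownian motion by Increment Ratio Statistic method. *ESAIM Probab. Stat.* 17 (2013), 307–327. arXiv:1010.4849.

[6] Indyk, P. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53 (2006), 307–323.

[7] Karlin, S. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[8] Kedem, B. *Time Series Analysis by Higher Order Crossings*. IEEE Press, 1994.

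[9] Kedem, B., and Slud, E. Time series discrimination by higher order crossings. *Ann. Statist.* 10 (1982), 786–794.

[10] Mies, F., and Wilkens, B. Rough Hurst function estimation. arXiv:2511.10103 (2025).

[11] Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W. (eds.). *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[12] Rudin, W. *Functional Analysis*, second edition. McGraw-Hill, 1991.

[13] Shen, J., and Hsing, T. Hurst function estimation. *Ann. Statist.* 48 (2020), 838–862.

[14] Surgailis, D., Teyssière, G., and Vaičiulis, M. The increment ratio statistic. *J. Multivariate Anal.* 99 (2008), 510–541.
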